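\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}

\begin{document}
\title{Local Differential Privacy Needs Feedback: Minimax Rates of Distributed Online Learning over Arbitrary Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent algorithms for distributed online learning reach the exact optimum while every learner spends a finite local differential privacy (LDP) budget over an infinite horizon. This paper determines how fast that can be done on every directed network. We consider smooth losses, a strongly convex global objective in dimension $n\ge2$, and an arbitrary sequence of directed graphs. We give a recursion, computed from the graphs and the budgets, that equals the minimax error of each learner at each time $t$ up to a factor $t^{o(1)}$. One algorithm attains it at all times without knowing the graphs, and the lower bound covers all protocols with unlimited communication. On a fixed graph the result is tight up to constants and is a dichotomy. If the graph is strongly connected, the mean-square error is of order $1/t$, as it is without privacy. Otherwise it is of order $(\epsilon t)^{-2/n}$ at a learner that hears from everyone, although that learner would still attain $1/t$ without privacy. Between these extremes, the exponent is set by the depth of feedback in the network. For example, $\lceil n/2\rceil$ rounds of all-to-all exchange are necessary and sufficient to recover the nonprivate exponent.
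\end{abstract}

\section{Introduction}
In distributed online learning, several learners with different data streams fit one model by exchanging messages. The messages can expose the records behind them. Local differential privacy (LDP) at the level of a learner prevents this without a trusted party: everything the learner ever sends must be differentially private with respect to each of its records.

Chen and Wang showed that this requirement is compatible with exact convergence, first on undirected graphs~\cite{CW1} and then, by gradient tracking, on directed graphs~\cite{CW}. The latter paper is our starting point. For strongly convex objectives it gives a mean-square error $O(t^{-\beta})$ with $\beta<1/2$, assuming that the graph carrying the model parameters is strongly connected. Later work obtains privacy from quantization~\cite{Zhang} and saves communication by local updates~\cite{Mai}. These are upper bounds for particular iterations. Minimax rates are known when all learners talk back and forth with an untrusted server~\cite{LR,Gao}, and there privacy only adds a lower-order term.

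These results suggest that the tradeoff between privacy and accuracy disappears in the long run. They leave open on which networks it does. The question is specific to directed links. Without privacy, a learner only needs a path \emph{from} every other learner, since records can be forwarded. Such a path need not have a return path, as when sensors report over one-way links or one institution publishes to another.

Interaction is known to matter in related models. When each user holds a single record, noninteractive private learning can require exponentially many users~\cite{STU,DF}, and pointer chasing separates degrees of interactivity~\cite{JMR}. Bounds on bits and rounds for nonprivate convex optimization appear in~\cite{TL,AS}, and interaction in private vertical federated regression is studied in~\cite{ACC}. To our knowledge, no earlier work gives the minimax rate of private learning as a function of the communication pattern.

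This paper gives that function. The main contributions are as follows.
\begin{itemize}
\item For every sequence of directed graphs, with no connectivity assumption, the minimax mean-square error of learner $j$ at time $t$ is $\Psi_j(t)^2\,t^{o(1)}$, where $\Psi$ is the explicit recursion~\eqref{psi} (Theorem~\ref{t3}).
\item The upper bound is attained for all learners and all times by one algorithm with a finite cumulative budget (Theorems~\ref{t1} and~\ref{t5}). As in~\cite{CW}, only the global objective has to be convex, and budgets may differ among learners.
\item The lower bound holds for all protocols, even if they know the graphs in advance and every individual loss is strongly convex (Theorem~\ref{t2}).
\item On fixed graphs the bounds match up to constants (Theorem~\ref{t4}). For $n\ge3$, the nonprivate rate survives LDP if and only if the graph is strongly connected. The connectivity assumed in~\cite{CW} is therefore the exact threshold.
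\end{itemize}

Several tools are borrowed. The lower bound combines the information bound for pure privacy~\cite{McG} with pointer chasing~\cite{NW}, embedded here in a well-conditioned objective. The algorithm uses the norm mechanism~\cite{HT}, the exponential mechanism~\cite{MT}, and chaining, which was applied to private query release in~\cite{BBNS}. In a special case, our recursion reduces to the information level that Varghese and Lynch introduced for the coordinated attack problem~\cite{VL}.

Sec.~\ref{prelim} states the problem and defines $\Psi$. Sec.~\ref{design} gives the algorithm. Sec.~\ref{accuracy} contains the accuracy bounds and Sec.~\ref{privacy} the privacy guarantee. Sec.~\ref{examples} evaluates the rate on two families of networks, and Sec.~\ref{concl} concludes. The longer proofs are in the Appendix.

\section{Preliminaries and Problem Statement}\label{prelim}
\subsection{Notations}
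There are $m\ge2$ learners, and $\Theta$ is the closed unit ball of $\R^n$, $n\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. Total variation distance and relative entropy are denoted by $\mathrm{TV}$ and $\mathrm{KL}$. The letter $C$ stands for constants that depend only on $m$, $n$ and the ratio $L/\mu$ of Assumption~\ref{a1}, and $\asymp$ means equality up to such constants.

\subsection{Network model}
Let $\mathcal G_1,\mathcal G_2,\dots$ be arbitrary directed graphs on the learners. In round $t$, learner $i$ receives a record $\xi_{i,t}$ and computes an estimate $\theta_{i,t}$ and a message $M_{i,t}$. Both may depend on its records so far, its private random seed, and the messages it received before round $t$. The message may have any size and is delivered to the out-neighbors of $i$ in $\mathcal G_t$. As in~\cite{CW}, the estimate stays with the learner.

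A \emph{journey} from $i$ to $j$ is a directed path whose successive edges belong to $\mathcal G_{\tau_1},\dots,\mathcal G_{\tau_p}$ for some $\tau_1<\dots<\tau_p$. For $i\ne j$, let
\[
s_{ij}(t)=\max\{\tau_1:\ \text{a journey from $i$ to $j$ has }\tau_p<t\},
\]
with $s_{ij}(t)=0$ if there is none. This is the last round in which $i$ can send something that $j$ can use in round $t$. It is nondecreasing in $t$ and smaller than $t$.

\subsection{Local differential privacy}
\begin{definition}\label{d1}
Learner $i$ is $\epsilon_i$-LDP if the following holds for every rule that generates its incoming messages from its earlier outgoing messages. For any two record streams that differ in one entry, the laws $Q,Q'$ of $(M_{i,1},M_{i,2},\dots)$ satisfy $Q\le e^{\epsilon_i}Q'$.
\end{definition}

This is the infinite-horizon guarantee of~\cite{CW}, with the adaptivity of the neighbors made explicit. We take $\epsilon_i\in(0,1]$. Changing $s$ records changes probabilities by a factor of at most $e^{\epsilon_i s}$ (group privacy). We use two standard mechanisms, each $\epsilon$-differentially private.

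\emph{Norm mechanism}~\cite{HT}. Suppose one record moves a statistic in $\R^D$ by at most $\Delta$ in a norm $|\cdot|$. Add noise $z$ with density proportional to $e^{-\epsilon|z|/\Delta}$. Then $|z|$ has a Gamma law with shape $D$ and scale $\Delta/\epsilon$, so
\begin{equation}\label{gamma}
(\E|z|^p)^{1/p}\le pD\Delta/\epsilon,\qquad p=1,2,\dots
\end{equation}

\emph{Exponential mechanism}~\cite{MT}. Suppose one record moves a score $S(\theta)$ by at most $\Delta$, for every $\theta$. Sample from the density on $\Theta$ proportional to $e^{-\epsilon S(\theta)/(2\Delta)}$.

\subsection{Minimax distributed online learning}
The records are independent, with $\xi_{i,t}\sim\mathcal P_i$. The learners seek the minimizer of
\[
F(\theta)=\frac1m\sum_{i=1}^m f_i(\theta),\qquad f_i(\theta)=\E_{\xi\sim\mathcal P_i}\,l(\theta,\xi).
\]
\begin{assumption}\label{a1}
(i) For every $\xi$, the gradient $\nabla l(\cdot,\xi)$ is $L$-Lipschitz and has norm at most $L$ on $\Theta$.
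(ii) $F$ is $\mu$-strongly convex on $\Theta$, and $\nabla F(\theta^*)=0$ for some $\theta^*\in\Theta$.
\end{assumption}

This is the strongly convex setting of~\cite{CW}, placed on a ball because bounded gradients and strong convexity cannot both hold on all of $\R^n$. We assume $L\ge4\mu$ and scale the loss so that $\mu=1$. The minimax error is
\[
\Risk_j(t)=\sup_l\ \inf_{\text{protocols}}\ \sup_{\mathcal P_1,\dots,\mathcal P_m}\E\|\theta_{j,t}-\theta^*\|^2 .
\]
The suprema are subject to Assumption~\ref{a1}. The infimum is over protocols in which every learner $i$ is $\epsilon_i$-LDP. They may depend on $l$, $j$, $t$ and the whole graph sequence.

We now define the quantity that governs $\Risk_j(t)$. Put $a_i(0)=h_i(0)=1$ and, for $s\ge1$,
\[
a_i(s)=\min\Big\{1,\max\Big\{\frac1{\sqrt s},\frac1{\epsilon_is}\Big\}\Big\},\qquad
h_i(s)=\min\big\{1,(\epsilon_is)^{-1/n}\big\}.
\]
Set $\Psi_j(0)=1$ and, for $t\ge1$,
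\begin{equation}\label{psi}
\Psi_j(t)=\max_{i\ne j}\ \max\big\{a_i(s),\ h_i(s)\Psi_i(s)\big\}\Big|_{s=s_{ij}(t)} .
\end{equation}
By induction, $\Psi_j$ is nonincreasing and $t^{-1/2}\le\Psi_j(t)\le1$.

A \emph{chain} of length $k\ge1$ from $(j,t)$ is a sequence $(i_0,s_0)=(j,t),(i_1,s_1),\dots,(i_k,s_k)$ with $i_r\ne i_{r-1}$, $s_r=s_{i_ri_{r-1}}(s_{r-1})$, and $s_r\ge1$ for $r<k$. Along any sequence of pairs $(i_r,s_r)$ we abbreviate $\mathsf a_r=a_{i_r}(s_r)$ and $\mathsf h_r=h_{i_r}(s_r)$. The \emph{value} of a chain is $\mathsf h_1\cdots\mathsf h_{k-1}\mathsf a_k$. Unrolling~\eqref{psi} shows that $\Psi_j(t)$ is the largest value of a chain from $(j,t)$.

\section{Online Gradient Sketching with LDP}\label{design}
\subsection{Gradient tracking relies on feedback}
In gradient tracking~\cite{Pu,CW}, a learner reports its gradient at a single point, which the network steers toward $\theta^*$. A learner that has not heard from part of the network cannot be steered. It must describe its gradient on the whole region where $\theta^*$ may lie.

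This suggests how to read~\eqref{psi}. In round $s$, learner $i$ can place $\theta^*$ in a ball of radius about $\Psi_i(s)$. Its messages carry at most $\epsilon_is$ nats about its distribution, enough to describe the gradient on about $\epsilon_is$ cells. The cells then have radius $h_i(s)\Psi_i(s)$. The other term, $a_i(s)$, is the error of reporting the gradient at one known point.

\subsection{LDP design for online gradient sketching}
Each learner publishes a sketch of its gradient field that is finest near a private guess $c$ of $\theta^*$ and coarser farther away. A poor guess thus lowers the accuracy only in proportion to its error.

\medskip
\noindent\textbf{Subroutine} $\mathrm{Sketch}(\bar g,c,q,\epsilon')$. Here $\bar g$ is the average of $\nabla l(\cdot,\xi)$ over $N$ records, $c\in\Theta$, and $q\ge0$ is an integer. Let $J=\max\{0,\lfloor n^{-1}\log_2(\epsilon'N)\rfloor\}$.
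\begin{enumerate}
\item Release $\bar g(c)$ by the Euclidean norm mechanism with $\Delta=2L/N$ and budget $\epsilon'$.
\item For each $p=0,\dots,q$, let $b_p=2^{1-p}$ and $\Theta_p=\{\theta\in\Theta:\|\theta-c\|\le b_p\}$. Let $X_0=\{c\}$. For $u=1,\dots,J$, let $X_u$ be a maximal $2^{-u}b_p$-separated subset of $\Theta_p$, chosen by a fixed rule. Let $\pi_u$ map a point to a nearest point of $X_u$. For $u=1,\dots,J$, release the array
\[
\big(\bar g(x)-\bar g(\pi_{u-1}x)\big)_{x\in X_u}
\]
by the norm mechanism with $|z|=\max_x\|z_x\|$, $\Delta=4L2^{-u}b_p/N$, and budget $2^{(u-J)/2}\epsilon'/4$.
\item These releases and $c$ define a function $\hat g$. Given $\theta$, take the largest $p$ with $\theta\in\Theta_p$ and, in its nets, put $x_J=\pi_J\theta$ and $x_{u-1}=\pi_{u-1}x_u$. Then $\hat g(\theta)$ is the release of Step~1 plus the released entries at $x_1,\dots,x_J$.
\end{enumerate}

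\medskip
\noindent\textbf{Algorithm 1} (learner $i$, round $t$).
\begin{enumerate}
\item For each $w\ne i$, keep the newest received \emph{tag} (a number in $(0,1]$) and sketch $\hat g_w$ that originate from $w$. The defaults are $1$ and $\hat g_w=0$, and malformed items are ignored. Let $\psi$ be the largest tag, $q=\lfloor\log_2(1/\psi)\rfloor$, and $d=\lfloor\log_2t\rfloor$.
\item Let $\bar g$ be the average gradient over the own records with indices in $(2^{d-1},2^d]$. Their number satisfies $N\ge t/4$. Put
\[
S(\theta)=\frac1m\Big\|\bar g(\theta)+\sum_{w\ne i}\hat g_w(\theta)\Big\|,
\]
and let $\theta_{i,t}$ minimize $S$ over a fixed finite $(1/t)$-net of $\Theta$.
\item If the label $(d,q)$ has not occurred before, set $\epsilon'=\epsilon_i/(q+3)^3$. Draw $c$ from the density on $\Theta$ proportional to $e^{-\epsilon'NS(\theta)/(4L)}$, and replace the own sketch by $\hat g_i=\mathrm{Sketch}(\bar g,c,q,\epsilon')$.
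\item Send the own tag $\max\{a_i(t),h_i(t)\psi\}$, the own sketch, and all stored tags and sketches, each with its origin and time of creation.
\end{enumerate}

\medskip
The newest tag of $w$ available to $i$ in round $t$ was created in round $s_{wi}(t)$. Hence $\psi=\Psi_i(t)$, and the learners evaluate~\eqref{psi} without knowing the graphs.

\section{Online Learning Accuracy Analysis}\label{accuracy}
\subsection{Supporting lemmas}
If $\bar g$ averages $N$ independent records of learner $i$, then
\begin{equation}\label{unif}
\Big\|\sup_{\theta\in\Theta}\|\bar g(\theta)-\nabla f_i(\theta)\|\Big\|_{L^2}\le CN^{-1/2}.
\end{equation}
Indeed, a bounded class that is Lipschitz in a parameter from a bounded subset of $\R^n$ has expected uniform deviation $O(N^{-1/2})$~\cite[Example 19.7 and Corollary 19.35]{vdV}. The variance of the supremum is $O(1/N)$ by bounded differences.

The first lemma will show that only chains of length $O(\log\log t)$ matter.

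\begin{lemma}\label{l1}
Let $P=\lceil\log_2\log_2(4t)\rceil$ and $K=2mnP$. For any learners $i_1,\dots,i_K$ and times $t\ge s_1\ge\dots\ge s_K\ge0$, there is $r\le K$ with $\mathsf h_r\cdots\mathsf h_K\le2\mathsf a_r$.
\end{lemma}
\begin{proof}
Some learner $i$ occurs at least $2nP$ times. Split its first $2nP$ occurrences into $P$ consecutive groups of size $2n$. Along them, $x_r=\max\{1,\epsilon_is_r\}\le t$ is nonincreasing, $\mathsf h_r=x_r^{-1/n}$, and $\mathsf a_r\ge1/x_r$. Suppose a group with first index $r$ and last index $r'$ has $x_{r'}\ge\sqrt{x_r}$. Then $\mathsf h_r\cdots\mathsf h_K\le x_{r'}^{-2}\le1/x_r\le\mathsf a_r$. If no group does, the last index $r$ of the last group has $x_r\le t^{2^{-P}}\le2$, so $2\mathsf a_r\ge1$.
\end{proof}

\begin{lemma}\label{l2}
Fix the inputs of $\mathrm{Sketch}$ and let $\delta=(q+3)/(\epsilon'N)$. There is a random variable $W\ge0$ with $\E W^{2n}\le C$ such that, for all $\theta\in\Theta$,
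\[
\|\hat g(\theta)-\bar g(\theta)\|\le W\Big(\delta+\delta^{1/n}\big(\|\theta-c\|+2^{-q}\big)\Big).
\]
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{lemma}\label{l3}
Suppose that, for some $Y\ge0$ and all $\theta\in\Theta$,
\begin{equation}\label{sandwich}
\tfrac12\|\theta-\theta^*\|-Y\le S(\theta)\le(L+1)\|\theta-\theta^*\|+Y .
\end{equation}
Then a minimizer of $S$ over a $(1/t)$-net is within $4\min\{1,Y\}+C/t$ of $\theta^*$. A point $c$ with density proportional to $e^{-\gamma S}$ on $\Theta$ satisfies $\E\|c-\theta^*\|^2\le64\min\{1,Y\}^2+C\gamma^{-2}$.
\end{lemma}
\begin{proof}
Since $\Theta$ has diameter $2$, we may assume $Y\le1$ and $\gamma\ge1$. The minimum over the net is at most $(L+1)/t+Y$, which gives the first claim. On the set $\theta^*+\gamma^{-1}(\Theta-\theta^*)\subseteq\Theta$ we have $\gamma(S-Y)\le2(L+1)$. Hence $\int_\Theta e^{-\gamma(S-Y)}\ge\gamma^{-n}/C$. Where $\|\theta-\theta^*\|\ge8Y$, we have $S-Y\ge\|\theta-\theta^*\|/4$. Therefore
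\[
\E\|c-\theta^*\|^2\le64Y^2+C\gamma^n\int_{\R^n}\|x\|^2e^{-\gamma\|x\|/4}\,\mathrm dx\le64Y^2+C\gamma^{-2}.\qedhere
\]
\end{proof}

\subsection{Minimax learning accuracy}
\begin{theorem}\label{t1}
Under Assumption~\ref{a1}, for every graph sequence, every learner $j$ and every $t\ge16$, Algorithm~1 satisfies
\[
\E\|\theta_{j,t}-\theta^*\|^2\le e^{C(\log\log t)^2}\,\Psi_j(t)^2 .
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

Conversely, each chain is an obstruction for all protocols.

\begin{theorem}\label{t2}
There is an absolute constant $c_0\in(0,1)$ such that every chain of length $k$ from $(j,t)$ gives
\[
\sqrt{\Risk_j(t)}\ \ge\ \frac1{\sqrt n}\Big(\frac{c_0}{m}\Big)^k\,\mathsf h_1\cdots\mathsf h_{k-1}\,\mathsf a_k .
\]
If $s_k=0$, the factor $1/\sqrt n$ can be omitted. The bound holds even for losses with $I\preceq\nabla^2l(\theta,\xi)\preceq3I$.
\end{theorem}
\begin{proof}
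See Appendix C.
\end{proof}

Together they give the main result.

\begin{theorem}\label{t3}
For every sequence of directed graphs, all budgets $\epsilon_i\in(0,1]$, every learner $j$ and every $t\ge16$,
\[
(\log t)^{-C}\,\Psi_j(t)^2\ \le\ \Risk_j(t)\ \le\ e^{C(\log\log t)^2}\,\Psi_j(t)^2 .
\]
The constant $C$ depends on neither the graphs nor the budgets.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{t1} and the privacy guarantee in Theorem~\ref{t5}. For the lower bound, take a chain of value $\Psi_j(t)$. If its length exceeds $K$, Lemma~\ref{l1} gives $r\le K$ with
$\Psi_j(t)\le\mathsf h_1\cdots\mathsf h_K\le2\mathsf h_1\cdots\mathsf h_{r-1}\mathsf a_r$.
So some chain of length at most $K\le C\log\log t$ has value at least $\Psi_j(t)/2$. Apply Theorem~\ref{t2} to it.
\end{proof}

On a fixed graph, the subpolynomial factors disappear.

\begin{theorem}\label{t4}
Let $\mathcal G_t=\mathcal G$ for all $t$, and suppose every learner has a directed path to $j$. For all sufficiently large $t$,
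\[
\Risk_j(t)\asymp
\begin{cases}
1/t,&\text{if $\mathcal G$ is strongly connected},\\
(\epsilon_*t)^{-2/n},&\text{otherwise},
\end{cases}
\]
where $\epsilon_*$ is the smallest budget among the learners that $j$ cannot reach. Algorithm~1 attains both rates. In the second case, for every $t\ge1$,
\begin{equation}\label{curse}
\Risk_j(t)\ge(c_0/m)^4\min\{1,(\epsilon_*t)^{-2/n}\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
Without privacy, learner $j$ in Theorem~\ref{t4} attains $O(1/t)$ in both cases. The others forward their records, and~\eqref{unif} and Lemma~\ref{l3} apply. The slow rate thus needs both privacy and a missing return path. Since the constant in~\eqref{curse} does not depend on $n$, the error stays above a dimension-free level for the first $2^n/\epsilon_*$ rounds.
\end{remark}

\begin{remark}
The results concern the worst case under Assumption~\ref{a1}. The hard instances have records whose description length grows with $t$, and a particular parametric loss, such as least squares, can be much easier. Algorithm~1 establishes what is statistically possible. Its messages grow with $t$, and its computation is exponential in $n$.
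\end{remark}

\section{Local Differential-Privacy Analysis}\label{privacy}
\begin{theorem}\label{t5}
Under Assumption~\ref{a1}(i), every learner $i$ that runs Algorithm~1 is $\epsilon_i$-LDP over the infinite horizon, whatever the other learners do.
\end{theorem}
\begin{proof}
Tags, labels and forwarded items depend only on the time and the incoming messages. Records therefore affect outgoing messages only through Step~3.

Consider an execution of that step with label $(d,q)$. One record moves $S$ and $\bar g(c)$ by at most $2L/N$, so drawing $c$ and releasing $\bar g(c)$ cost $\epsilon'$ each. Since $\|x-\pi_{u-1}x\|\le2^{1-u}b_p$, one record moves the $u$th array by at most $4L2^{-u}b_p/N$. Each $p$ thus costs at most $\frac{\epsilon'}4\sum_{u\le J}2^{(u-J)/2}<\epsilon'$. The execution costs at most $(q+3)\epsilon'=\epsilon_i/(q+3)^2$.

A record is used under a single value of $d$, and each label is executed at most once. Along every history, the conditional likelihood ratios for adjacent streams therefore multiply to at most $\exp\big(\epsilon_i\sum_{q\ge0}(q+3)^{-2}\big)\le e^{\epsilon_i}$. This proves $Q\le e^{\epsilon_i}Q'$ for events that depend on finitely many rounds. The monotone class theorem extends it to all events.
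\end{proof}

\begin{remark}
A curse of dimension also holds under $\varrho$-zero-concentrated privacy~\cite{BS}. There,~\eqref{curse} holds with $\epsilon_*t$ replaced by $\varrho t^2$; see the end of Appendix D.
\end{remark}

\section{Examples}\label{examples}
Throughout this section, all budgets equal $\epsilon$.

\subsection{A limited number of exchanges}
Define the \emph{level} $\nu_j(t)$ to be $0$ if $s_{ij}(t)=0$ for some $i\ne j$, and $1+\min_{i\ne j}\nu_i(s_{ij}(t))$ otherwise. This is the information level of~\cite{VL}, up to indexing. It counts how many times the phrase ``has heard from all the others'' can be nested.

\begin{corollary}
Suppose that no edges are present before round $t/2$ and that $\epsilon t\ge2$. With $\nu=\nu_j(t)$,
\[
\Risk_j(t)=\Big(\frac1t+(\epsilon t)^{-2\min\{\nu,n\}/n}\Big)\,t^{o(1)} .
\]
\end{corollary}
\begin{proof}
Every time in a chain is $0$ or lies in $[t/2,t]$. Chains that end at a positive time have value $\asymp t^{-1/2}+(\epsilon t)^{-1}$. The shortest chain that ends at time $0$ has length $\nu+1$. The largest value among chains ending at time $0$ is therefore $\asymp(\epsilon t)^{-\nu/n}$ if $\nu\le n$, and at most $2/(\epsilon t)$ otherwise. Apply Theorem~\ref{t3}.
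\end{proof}

After $\nu$ rounds of all-to-all exchange, the level is $\nu$. For fixed $\epsilon$, the error is then $t^{-\min\{1,2\nu/n\}+o(1)}$. The nonprivate exponent is reached exactly when $\nu\ge n/2$, whereas one round suffices without privacy.

\subsection{A rarely available return link}
\begin{corollary}
Let $m=2$ and $n\ge3$, and fix $\epsilon$ and $\beta>1$. Suppose the link $1\to2$ is always present and the link $2\to1$ is present only in rounds $\tau_k=\lceil2^{\beta^k}\rceil$. Then
\[
\liminf_{t\to\infty}\frac{\log(1/\Risk_2(t))}{\log t}
=\min\Big\{1,\ \frac2n+\frac1\beta,\ \frac{2(\beta+1)}{n(\beta-1)}\Big\},
\]
which equals $1$ if and only if $\beta\le n/(n-2)$.
\end{corollary}
\begin{proof}
On $(\tau_k,\tau_{k+1}]$, the function $\Psi_1$ is a constant, say $\tau_k^{-u_k}$. Applying~\eqref{psi} twice gives $u_{k+1}=\min\{\frac12,\frac2n+\frac{u_k}\beta\}+o(1)$. This map is a contraction, so $u_k\to u=\min\{\frac12,\frac{2\beta}{n(\beta-1)}\}$. For large $t\in(\tau_k,\tau_{k+1}]$ we have $\Psi_2(t+1)=\max\{t^{-1/2},(\epsilon t)^{-1/n}\tau_k^{-u_k}\}$. Up to $o(1)$, its decay exponent is smallest at $t=\tau_{k+1}$, where it tends to $\min\{\frac12,\frac1n+\frac u\beta\}$. Apply Theorem~\ref{t3}.
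\end{proof}

Thus $O(n\log\log t)$ uses of the return link up to time $t$ raise the exponent from $2/n$ to $1$.

\section{Conclusions}\label{concl}
We determined the minimax error of locally private distributed online learning on every sequence of directed graphs up to a factor $t^{o(1)}$, and on every fixed graph up to constants. Whether privacy slows learning depends on how much feedback reaches the learners who hold the data. Removing the subpolynomial factor for time-varying graphs, and finding the sharp dependence on $m$ and $L/\mu$, remain open.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proof of Lemma~\ref{l2}}
Let $z_0$ be the noise added to $\bar g(c)$. By~\eqref{gamma}, $\|z_0\|_{L^{2n}}\le C/(\epsilon'N)\le C\delta$.

Fix $p$, and let $z_u$ be the noise added to its $u$th array. Every point of $\Theta_p$ is within $2^{-u}b_p$ of $X_u$, and comparing volumes gives $|X_u|\le(3\cdot2^u)^n$. The noiseless terms of $\hat g(\theta)$ telescope to $\bar g(x_J)$. So for every $\theta$ evaluated with this $p$,
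\[
\|\hat g(\theta)-\bar g(\theta)\|\le\|z_0\|+L2^{-J}b_p+\sum_{u=1}^J|z_u| .
\]
If $J=0$, the sum is empty. Otherwise $2^{Jn}\le\epsilon'N$, and~\eqref{gamma} together with $n\ge2$ gives
\[
\Big\|\sum_{u=1}^J|z_u|\Big\|_{L^{2n}}
\le\frac{Cb_p2^{J/2}}{\epsilon'N}\sum_{u=1}^J2^{u(n-3/2)}
\le\frac{Cb_p2^{J(n-1)}}{\epsilon'N}\le C2^{-J}b_p .
\]
In both cases $2^{-J}\le2(\epsilon'N)^{-1/n}$. The error is therefore at most $\|z_0\|+W_pb_p(\epsilon'N)^{-1/n}$, where $\|W_p\|_{L^{2n}}\le C$.

The choice of $p$ ensures $b_p\le2(\|\theta-c\|+2^{-q})$. Also, $\|\max_pW_p\|_{L^{2n}}\le C(q+1)^{1/(2n)}$. The lemma follows with $W=\|z_0\|/\delta+2(q+3)^{-1/n}\max_pW_p$.\hfill$\square$

\subsection{Proof of Theorem~\ref{t1}}
\emph{1) Error of one sketch.} Consider a sketch of learner $i$, with $\delta=(q+3)^4/(\epsilon_iN)$ and $W$ as in Lemma~\ref{l2}. Let $U$ be the supremum in~\eqref{unif} for its batch. For every $x\ge0$ and $\theta\in\Theta$,
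\[
x\|\theta-\theta^*\|\le\tfrac12\|\theta-\theta^*\|+(2x)^n ,
\]
as one sees by treating $x\le\frac12$ and $x>\frac12$ separately. Take $x=W\delta^{1/n}$. Lemma~\ref{l2} and the triangle inequality give, for all $\theta\in\Theta$,
\begin{align}
\|\hat g_i(\theta)-\nabla f_i(\theta)\|&\le\tfrac12\|\theta-\theta^*\|+Y^{(i)},\label{onesketch}\\
Y^{(i)}&=U+(W+2^nW^n)\delta+W\delta^{1/n}\big(\|c-\theta^*\|+2^{-q}\big).\nonumber
\end{align}
The moment bound on $W$ holds conditionally on $c$ and the records. Hence
\begin{equation}\label{Ybound}
\|Y^{(i)}\|_{L^2}\le C\Big(N^{-1/2}+\delta+\delta^{1/n}\big(\|c-\theta^*\|_{L^2}+2^{-q}\big)\Big).
\end{equation}
Reuse of a batch is harmless, because~\eqref{unif} is uniform in $\theta$.

\emph{2) A recursion for the errors.} For learner $j$ in round $t$, let $Y_{j,t}$ be the average of $m$ terms: the supremum~\eqref{unif} for its own batch, and $Y^{(i)}$ for each stored sketch. For a missing sketch, take $Y^{(i)}=L$. Since $\|\theta-\theta^*\|\le\|\nabla F(\theta)\|\le L\|\theta-\theta^*\|$, inequality~\eqref{onesketch} implies~\eqref{sandwich} with $Y=Y_{j,t}$. Put $y_j(t)=\|\min\{1,Y_{j,t}\}\|_{L^2}\le1$. By Lemma~\ref{l3}, the estimate and any center $c$ drawn in this round satisfy
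\begin{equation}\label{out}
\|\theta_{j,t}-\theta^*\|_{L^2}\le4y_j(t)+C/t,\qquad
\|c-\theta^*\|_{L^2}\le8y_j(t)+C\delta ,
\end{equation}
where $\delta$ belongs to the sketch built around $c$.

Suppose $s=s_{ij}(t)\ge1$. The sketch of $i$ that $j$ holds in round $t$ is the one that was current in round $s$. Both coordinates of the label are nondecreasing in time. So this sketch was created in a round $s'\le s$ with the same label as round $s$, and
\begin{equation}\label{stale}
s'>s/2,\qquad\Psi_i(s')\le2^{-q}\le2\Psi_i(s),\qquad\delta\le\frac{4(q+3)^4}{\epsilon_is}.
\end{equation}
If $s_{ij}(t)\ge1$ for all $i\ne j$, then~\eqref{Ybound}--\eqref{stale} yield
\begin{equation}\label{rec}
y_j(t)\le C\max_{i\ne j}\Big(s^{-1/2}+\delta+\delta^{1/n}\big(y_i(s')+\Psi_i(s)\big)\Big),
\end{equation}
where $s$, $s'$ and $\delta$ depend on $i$. We dropped a term $\delta^{1+1/n}$. It is at most $\delta$ when $\delta\le1$, and~\eqref{rec} is trivial if some $\delta>1$.

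Now suppose $\Psi_j(t)<1$. Then $\epsilon_is>1$ for all $i\ne j$, so $1/(\epsilon_is)\le a_i(s)$ and $(\epsilon_is)^{-1/n}=h_i(s)$. Also $q\le\log_2t$. Thus, with $\lambda=C\log^4(2t)\ge1$,
\begin{equation}\label{rec2}
y_j(t)\le\lambda\Psi_j(t)+\lambda\max_{i\ne j}h_i(s)\,y_i(s').
\end{equation}
The same $\lambda$ works at all earlier times.

\emph{3) Unrolling.} Start from $(i_0,s_0')=(j,t)$ and write $\psi_r=\Psi_{i_r}(s_r')$. While $\psi_{r-1}<1$, apply~\eqref{rec2} at $(i_{r-1},s'_{r-1})$, and let $(i_r,s_r,s_r')$ attain the maximum. Stop at the first $k$ with $\psi_k=1$ or $k=K$. This gives
\[
y_j(t)\le\sum_{r=0}^{k-1}\lambda^{r+1}\mathsf h_1\cdots\mathsf h_r\psi_r+\lambda^k\mathsf h_1\cdots\mathsf h_k .
\]
By~\eqref{psi} and~\eqref{stale}, $\mathsf a_r\le\psi_{r-1}$ and $\mathsf h_r\psi_r\le2\psi_{r-1}$. Hence $\mathsf h_1\cdots\mathsf h_r\psi_r\le2^r\psi_0$ for $r\le k$. If $\psi_k=1$, this also bounds the last product. If $k=K$, Lemma~\ref{l1} gives $r\le K$ with
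\[
\mathsf h_1\cdots\mathsf h_K\le2\mathsf h_1\cdots\mathsf h_{r-1}\mathsf a_r\le2\mathsf h_1\cdots\mathsf h_{r-1}\psi_{r-1}\le2^K\psi_0 .
\]
In both cases,
\begin{equation}\label{yfinal}
y_j(t)\le(K+1)(2\lambda)^K\Psi_j(t)\le e^{C(\log\log t)^2}\Psi_j(t).
\end{equation}
The theorem follows from~\eqref{out} and $1/t\le\Psi_j(t)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{t2}}
We build a random instance whose minimizer is a sum of $k$ displacements of decreasing size. Learner $i_r$ holds the $r$th displacement in a table, at an address given by the larger displacements. We then show that, with probability exponential in $-k$, each learner of the chain must send its last useful message before it knows which entry matters.

\emph{1) Nested cells.} Fix a $C^2$ function $\chi$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. For $\|v\|\le1$, the Hessian of $x\mapsto\langle v,x\rangle\chi(\|x\|)$ has operator norm at most $C_\chi=3\sup|\chi'|+\sup|\chi''|$, in every dimension. Put $A=2mC_\chi\ge24$.

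Let $V_1$ consist of two opposite unit vectors. For $1\le r<k$, let $V_{r+1}$ be a maximal $(\mathsf h_r/32)$-separated subset of $\Theta$. Balls of radius $\mathsf h_r/32$ around its points cover $\Theta$, so
\begin{equation}\label{Vsize}
|V_{r+1}|\ge(32/\mathsf h_r)^n\ge32\,\epsilon_{i_r}s_r .
\end{equation}
Define radii by
\[
\rho_k=\begin{cases}\mathsf a_k/(8m\sqrt n),&s_k\ge1,\\ 1/(8m),&s_k=0,\end{cases}
\qquad\rho_r=\frac{\mathsf h_r\rho_{r+1}}{64A}\quad(r<k).
\]
For $r<k$, let $\mathcal C_r=\{\sum_{u>r}\rho_uv_u:v_u\in V_u\}$. The \emph{cell} of $c\in\mathcal C_r$ is the open ball of radius $A\rho_r$ around $c$. Its \emph{core} is the concentric ball of half that radius.

Centers that differ only in $v_{r+1}$ are at distance at least $\rho_{r+1}\mathsf h_r/32=2A\rho_r$, so their cells are disjoint. Since $\rho_{r+1}+A\rho_r\le2\rho_{r+1}$, each cell lies in the core of its parent, or in the interior of $\Theta$ if $r=k-1$. Consequently, cells with the same $r$ are disjoint, and the shells (cell minus core) of all cells are pairwise disjoint.

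\emph{2) The instance.} For $r<k$, let $T_r:\mathcal C_r\to V_r$ be a uniformly random table. Let $T_k=v_k$ be uniform on $V_k$. These are independent, and learner $i_r$ \emph{owns} $T_r$. A learner may own several of them. For $r<k$, put
\[
\phi_r(\theta)=-2m\rho_r\sum_{c\in\mathcal C_r}\langle T_r(c),\theta-c\rangle\,\chi\Big(\frac{\|\theta-c\|}{A\rho_r}\Big).
\]
Each record of learner $i$ consists of the tables $T_r$, $r<k$, that it owns, and a vector $w$. Its loss is
\[
l(\theta,\xi)=\|\theta\|^2-\langle w,\theta\rangle+\sum_{r<k:\ i_r=i}\phi_r(\theta).
\]
For $i\ne i_k$, we set $w=0$. For $i=i_k$, the vector $w$ has mean $2m\rho_kv_k$. If $s_k=0$, it equals $v_k/4$. If $s_k\ge1$, it is drawn afresh for each record so that $\sqrt n\,w$ has independent $\pm1$ coordinates with mean vector $\mathsf a_kv_k/4$. The record space is finite. It and the function $l$ are fixed before the tables are drawn.

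Each summand of $\phi_r$ has a Hessian of norm at most $2mC_\chi/A=1$ that vanishes outside its shell. The shells are disjoint, so $I\preceq\nabla^2l\preceq3I$. The gradient of $\sum\phi_r$ is $1$-Lipschitz and vanishes on the boundary of $\Theta$, so $\|\nabla l\|\le4$ on $\Theta$.

Define $c_r=\sum_{u>r}\rho_uv_u$ and $v_r=T_r(c_r)$ successively for $r=k-1,\dots,1$. The point $\theta^\circ=\sum_{r=1}^k\rho_rv_r$ is within $2\rho_r$ of $c_r$, hence in its core. Therefore
\[
\nabla F(\theta^\circ)=2\theta^\circ-2\rho_kv_k-2\sum_{r<k}\rho_rv_r=0 .
\]
So Assumption~\ref{a1} holds and $\theta^*=\theta^\circ$. Fix a protocol. It suffices to bound its error averaged over the tables.

\emph{3) Two facts about protocols.} Let $Z_i$ consist of the variables $T_r$ owned by $i$, all its records, and its seed. The $Z_i$ are independent. Write $Z_{-i}$ for the collection of all but $Z_i$.

(a) For $i'\ne i$, the messages received by $i'$ before round $\tau$ are a function of $Z_{-i}$ and of the messages sent by $i$ up to round $s_{ii'}(\tau)$. This follows by induction on $\tau$. A message received from $i$ in round $\tau'<\tau$ has $\tau'\le s_{ii'}(\tau)$. A message received from $i''\ne i$ in round $\tau'$ is a function of $Z_{i''}$ and of what $i''$ received before $\tau'$, and $s_{ii''}(\tau')\le s_{ii'}(\tau)$. In particular, fixing $Z_{-i}$ fixes a rule of the kind in Definition~\ref{d1}.

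(b) Let $H$ list the messages that $i$ sends up to round $s$ and receives before round $s$. Then $Z_i$ and $Z_{-i}$ are independent given $H$. Indeed, each entry of $H$ is a function of the earlier entries and of just one of $Z_i,Z_{-i}$. Conditioning on such a function preserves conditional independence.

For $1\le r\le k$, let $H_r$ be this list for $(i_r,s_r)$. Let $O_r$ collect the variables $T_u$, $u\ne r$, owned by $i_r$. Put
\[
\mathcal F_r=\sigma\big(M_{i_r,1},\dots,M_{i_r,s_r},\,O_r,\,Z_{-i_r}\big).
\]
By (a), $H_r$ is $\mathcal F_r$-measurable. So is $c_r$, which depends only on $T_{r+1},\dots,T_k$. Since $i_{r-1}\ne i_r$, fact (a) and the definition of a chain also give
\begin{equation}\label{meas}
\theta_{j,t}\text{ is $\mathcal F_1$-measurable},\qquad(H_{r-1},O_{r-1})\text{ is $\mathcal F_r$-measurable for }r\ge2 .
\end{equation}

\emph{4) Few entries of a table are exposed.} Let $r<k$. Given $(O_r,Z_{-i_r})$, the table $T_r$ is uniform. The first $s_r$ messages of $i_r$ depend on only $s_r$ of its records. By group privacy, their laws under any two values of $T_r$ are within a factor $e^{\epsilon_{i_r}s_r}$. By Bayes' rule, the conditional law $\Pi$ of $T_r$ given $\mathcal F_r$ is almost surely at most $e^{\epsilon_{i_r}s_r}$ times the uniform law. The uniform law is a product measure, so the marginals $\Pi_c$ of the entries $T_r(c)$ satisfy
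\begin{equation}\label{kl}
\sum_{c\in\mathcal C_r}\mathrm{KL}(\Pi_c\,\|\,\mathrm{unif})\le\mathrm{KL}(\Pi\,\|\,\mathrm{unif})\le\epsilon_{i_r}s_r .
\end{equation}
Let $B_r=\{c\in\mathcal C_r:\mathrm{TV}(\Pi_c,\mathrm{unif})>\frac14\}$. By Pinsker's inequality, each $c\in B_r$ contributes more than $\frac18$ to~\eqref{kl}. With~\eqref{Vsize}, we obtain
\begin{equation}\label{Bsize}
|B_r|\le8\epsilon_{i_r}s_r\le|V_{r+1}|/4 .
\end{equation}
By (b), $T_r$ is independent of $Z_{-i_r}$ given $(H_r,O_r)$. Hence $\Pi$ and $B_r$ are functions of $(H_r,O_r)$ alone. We fix a version of $B_r$ that satisfies~\eqref{Bsize} everywhere. By~\eqref{meas}, $B_r$ is measurable with respect to both $\mathcal F_r$ and $\mathcal F_{r+1}$.

\emph{5) The largest displacement is hidden.} Let $X$ be the tuple that generates $\mathcal F_k$. We claim that the law of $(v_k,X)$ is within total variation $\frac14$ of a law $\Prob_0$ under which $v_k$ is uniform and independent of $X$. If $s_k=0$, they are already independent.

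Otherwise, obtain $\Prob_0$ by giving the signs in $w$ mean zero. Condition on $(v_k,O_k,Z_{-i_k})$, and write $s=s_k$, $\epsilon=\epsilon_{i_k}$ and $b=\mathsf a_k/4$. A sign with mean $x$ has relative entropy at most $x^2$ with respect to a fair sign. So the two laws of one record have relative entropy at most $b^2$.

By Pinsker's inequality, the two laws of the first $s$ records, and hence of the messages, are within total variation $b\sqrt s$. The records can also be coupled so that the expected number of differing ones is at most $bs$. Each differing record moves the law of the messages by at most $1-e^{-\epsilon}\le\epsilon$ in total variation. The distance is thus at most $b\min\{\sqrt s,\epsilon s\}\le\frac14$, as claimed.

If $k=1$, then $\theta^*=\rho_1v_1$ takes two values at distance $2\rho_1$. By~\eqref{meas}, the event $\|\theta_{j,t}-\rho_1v_1\|\ge\rho_1$ has probability at least $\frac12$ under $\Prob_0$. Its true probability is therefore at least $\frac14$.

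\emph{6) Induction along the chain.} Let $k\ge2$ and $E_r=\{c_r\notin B_r\}\in\mathcal F_r$ for $r<k$. We have $c_{k-1}=\rho_kv_k$, and $B_{k-1}$ is a function of $X$. Step~5 and~\eqref{Bsize} give $\Prob(E_{k-1})\ge1-\frac14-\frac14=\frac12$.

Let $2\le r<k$. Given $\mathcal F_r$, both $c_r$ and $B_{r-1}$ are fixed. On $E_r$, the conditional law of $v_r=T_r(c_r)$ is within $\frac14$ of uniform. Since $c_{r-1}=c_r+\rho_rv_r$,
\[
\Prob(c_{r-1}\in B_{r-1}\mid\mathcal F_r)\le\frac14+\frac{|B_{r-1}|}{|V_r|}\le\frac12\qquad\text{on }E_r .
\]
Thus $\Prob(E_{r-1})\ge\frac12\Prob(E_r)$, and $\Prob(E_1)\ge2^{1-k}$.

Given $\mathcal F_1$, both $\theta_{j,t}$ and $c_1$ are fixed. On $E_1$, the minimizer $\theta^*=c_1+\rho_1v_1$ takes two values at distance $2\rho_1$, each with conditional probability at least $\frac14$. Together with the case $k=1$, this proves
\[
\E\|\theta_{j,t}-\theta^*\|^2\ge2^{-k-1}\rho_1^2,\qquad
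\rho_1=\frac{\mathsf h_1\cdots\mathsf h_{k-1}\,\rho_k}{(128mC_\chi)^{k-1}} .
\]
The theorem follows with $c_0=1/(256C_\chi)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{t4}}
\emph{1) Lower bounds.} Any chain of length one has value at least $t^{-1/2}$, so $\Risk_j(t)\ge1/(Ct)$. If $\mathcal G$ is not strongly connected, then $j$ cannot reach every learner. Let $i$ be an unreachable learner with $\epsilon_i=\epsilon_*$, and let $s=s_{ij}(t)$. If $s=0$, use the chain $(j,t),(i,0)$. Otherwise use $(j,t),(i,s),(j,0)$, whose value is $h_i(s)\ge h_i(t)$. Theorem~\ref{t2} gives~\eqref{curse}.

\emph{2) Upper bounds.} Let $\mathcal S$ be the set of learners reachable from $j$, including $j$. Put $\eta(t)=t^{-1/2}$ if $\mathcal G$ is strongly connected, and $\eta(t)=(\epsilon_*t)^{-1/n}\ge t^{-1/2}$ otherwise. In this step, $O(\cdot)$ and $o(\cdot)$ may depend on the budgets, but $C$ does not.

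A learner $i\notin\mathcal S$ never hears from $j$. So $\Psi_i\equiv1$, and all its sketches have $q=0$. A learner $i\in\mathcal S$ is reachable from every learner $w$, so $s_{wi}(t)\ge t-m$.

Consider a chain from $(i,t)$ with $i\in\mathcal S$. Let $r$ be the first index at which it ends or leaves $\mathcal S$. If $r\le n$, then $s_r\ge t-nm$. The value is then at most $\mathsf a_r$ if the chain ends at $r$, and at most $\mathsf h_r$ with $i_r\notin\mathcal S$ otherwise. Both are $O(\eta(t))$. If $r>n$, the value is at most $\mathsf h_1\cdots\mathsf h_n=O(1/t)$. Hence $\Psi_i(t)=O(\eta(t))$, and~\eqref{yfinal} gives $y_i(t)\le t^{o(1)}\eta(t)$ for $i\in\mathcal S$.

Insert these bounds into~\eqref{rec}, where now $s\ge t-m$ and $s'>s/2$. For $i\in\mathcal S$, we have $\delta\le t^{-1+o(1)}$, and the term is $s^{-1/2}+o(\eta(t))$. For $i\notin\mathcal S$, we have $\delta\le324/(\epsilon_*s)$ and $y_i,\Psi_i\le1$, so the term is at most $C\eta(t)$ for large $t$. Thus $y_j(t)\le C\eta(t)$ for large $t$, and~\eqref{out} completes the proof.\hfill$\square$

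\emph{3) Concentrated privacy.} Suppose the unreachable learner $i$ is only $\varrho$-zero-concentrated private. For the chain $(j,t),(i,s),(j,0)$, privacy enters Appendix C only through~\eqref{kl} with $r=1$. Group privacy~\cite{BS} bounds the relative entropy between the message laws under any two tables by $\varrho s^2$. By convexity, $\E\,\mathrm{KL}(\Pi\,\|\,\mathrm{unif})\le\varrho t^2$, so $\E|B_1|\le8\varrho t^2$. Run the construction with $\mathsf h_1=\min\{1,(\varrho t^2)^{-1/n}\}$. Since $c_1$ is uniform and independent of $B_1$, we get $\Prob(c_1\in B_1)=\E|B_1|/|V_2|\le\frac14$. The last paragraph of Appendix C then applies unchanged.

\end{document}
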